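# Connectivity-Preserving Convergence of Disoriented Robots with Limited Visibility under Unbounded Asynchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study oblivious, disoriented robots that see each other up to distance 1, start in a connected configuration, and must converge to a point under the fully asynchronous scheduler. Kirkpatrick et al. showed that a protocol which tolerates measurement errors cannot do this while keeping all initial visibility edges. For exact measurements, the problem has remained open.

We prove two impossibility results for exact measurements and rigid moves. Both concern deterministic protocols that keep the visibility graph connected. First, no such protocol solves the problem in the plane, provided that robots may start at the same position and that a robot which sees only one other position moves along the line through it. The latter holds for every invariant protocol and for every protocol that stays inside local convex hulls. Second, for distinct starting positions and arbitrary movement rules, no such protocol solves the problem in infinite-dimensional Euclidean space. This excludes dimension-independent protocols.

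Both obstructions disappear if the robots know some upper bound $D\ge1$ on the initial diameter $\Delta$, for instance a bound on their number. We give an invariant protocol that keeps all initial edges and reaches diameter $\xi$ within $O(D^2\Delta^4+D+\log(1/\xi))$ epochs, in every dimension.

## 1 Introduction

Picture a swarm of simple robots that have to meet. They have no memory and no compass, and each sees only its immediate surroundings. A robot that loses sight of the others does not know where to look for them. Protocols for such swarms therefore move the robots together while keeping the visibility graph connected.

In synchronous models this works well. Ando et al. [1] solve Convergence, where the robots must approach a common point, under the semi-synchronous scheduler. Castenow et al. [2] identify a large class of protocols that solve Gathering in $O(\Delta^2)$ synchronous rounds in every dimension, where $\Delta$ is the initial diameter. They adapt these protocols to semi-synchronous Near-Gathering. Their class rests on two features. The protocols are *connectivity preserving*, and they are *invariant*, meaning that a move does not depend on the robot's local coordinate system.

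Under the asynchronous scheduler, a robot may execute a move long after computing it, when its neighbors are somewhere else. Whether disoriented robots with limited visibility can still converge is listed as an open problem in [2, Section 1.1]. We address this problem for connectivity preserving protocols.

**Robot Model.** We use the $\mathcal{OBLOT}$ model as in [2]. Robots are anonymous, oblivious, deterministic points that repeat Look-Compute-Move cycles. A Look returns the exact positions of all robots within distance 1, without multiplicities. The unit of length is common, but an adversary may rotate and reflect the local coordinate system before every Look. Moves are rigid, so a robot always reaches its target. The scheduler is ASYNC: all delays are finite but unbounded, and robots can be seen while they move. The viewing range equals the connectivity range. Unlike [2], we allow coincident starting positions unless we say otherwise.

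**Results in a Nutshell.** In every dimension $d\ge2$, an invariant, connectivity preserving protocol for asynchronous Convergence on all connected swarms of diameter at most $D$ exists if and only if $D$ is finite. The negative half uses coincident starting positions. For distinct starting positions, we rule out all connectivity preserving protocols that are independent of the dimension.

### 1.1 Related Work

**Possibilities & Impossibilities.** With unlimited visibility, moving to the center of gravity solves Convergence in ASYNC [3]. With limited visibility, a common compass allows asynchronous Gathering [7]. Agreement on one axis allows asynchronous Near-Gathering if the swarm is *well-connected*, that is, connected at a range somewhat below the viewing range [12]. Near-Gathering is also possible without a compass if the initial configuration contains a special formation that acts as a mobile machine [6].

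For disoriented robots in arbitrary connected configurations, Convergence is solvable semi-synchronously [1] and under 1-bounded asynchrony [10]. Kirkpatrick, Kostitsyna, Navarra, Prencipe and Santoro [11] extend this to $k$-bounded asynchrony for every fixed $k$. There, no robot is activated more than $k$ times during one cycle of another.

The result closest to ours is also in [11]. Under unbounded asynchrony, no protocol that tolerates a limited imprecision of measurements can converge while keeping all initial visibility edges. Their adversary delays the move of one robot and turns a neighbor around it until the delayed move breaks their edge. We take this idea from them. Error tolerance limits how a protocol can react to a nearly straight view. With exact measurements that limit is gone: a protocol may be discontinuous everywhere, or may store information in the digits of distances. Our results cover such protocols, and they require only that the graph stay connected. They do not subsume [11], because each of them has a restriction of its own.

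**Runtimes.** With limited visibility, synchronous Gathering takes $O(n+\Delta^2)$ rounds by [5] and $O(\Delta^2)$ rounds by [2]. The latter work also proves that $\Omega(\Delta^2)$ rounds are necessary if targets lie in local convex hulls. For ASYNC, convergence rates are known under unlimited visibility [3, 4]. We know of no earlier rate for disoriented robots with limited visibility under unbounded asynchrony.

### 1.2 Our Contribution & Outline

**Impossibility.** Call a protocol *straight* if a robot that sees exactly one other position always chooses a target on the line through the two positions. Theorem 1 shows that no straight, connectivity preserving protocol solves Convergence in the plane when coincident starting positions are allowed. Theorem 2 removes both straightness and coincident positions, at the price of letting the dimension grow. Both theorems hold even if the swarm only has to reach diameter $1/2$ once.

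Since we know almost nothing about the protocol, we let it supply the moves that defeat it. We run it on a huge symmetric swarm and record the moves of both endpoints of one edge. As the swarm shrinks, this edge turns back and forth by a large total angle while its length barely changes. A single robot can replay the moves of *both* endpoints around a resting neighbor, mirrored so that all turns add up. The views needed for the replay are staged by robots that pass by on outdated moves.

**Bounded Swarms.** Theorem 7 gives a protocol for robots that know an upper bound $D$ on $\Delta$. It needs no bound on the asynchrony and no additional viewing range. Its runtime is polynomial in $D$ and does not otherwise depend on the number of robots or on the dimension.

**Scope.** We do not settle the open problem in every form. Protocols that disconnect the swarm and reconnect it later are not covered. Neither are non-straight protocols in a fixed dimension, or protocols for a fixed dimension that rely on distinct starting positions.

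**Outline.** Section 2 fixes the notation. Section 3 presents the impossibility results and Section 4 the protocol. Section 5 concludes. The proofs are in Appendices A and B.

## 2 Notation

A swarm consists of $n$ robots in $\mathbb R^d$ or in the real Hilbert space $\mathbb H=\ell_2$. Two robots are *neighbors* if their distance is at most 1. A configuration is *connected* if this visibility graph is connected. Initial configurations are always connected, and all robots start idle. We write $\mathrm{diam}(t)$ for the diameter at time $t$ and put $\Delta=\mathrm{diam}(0)\le n-1$.

**Protocols.** The *view* of a robot is the set of occupied positions within distance 1 of it. A protocol is an arbitrary function that maps a view, given in local coordinates, to a target. A move $p\to p'$ is *legal* for a view if some local coordinate system produces it. Since the adversary chooses the coordinate systems, a congruent copy of a view and a legal move is again a view with a legal move.

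A protocol is *invariant* if every view has only one legal target. Reflecting in the affine hull of the view shows that this target lies in that hull. Hence invariant protocols are straight. So are protocols whose targets lie in the convex hull of the view.

A rule that is stated without reference to the dimension, such as $d$-GtC of [2] or Algorithm 1 below, defines a protocol for $\mathbb H$. This is what we mean by *dimension-independent*.

**Executions.** Looks are instantaneous. After a Look, the robot waits for a finite time and then travels to its target along a line segment. The adversary chooses all waiting times and speeds. Every robot completes infinitely many cycles, and a bounded time interval contains finitely many Looks. An *epoch* is a shortest interval in which every robot starts and completes a cycle.

**Problem Statements.** A protocol solves *Convergence* if $\mathrm{diam}(t)\to0$ in every execution. It is *shrinking* if every execution reaches $\mathrm{diam}(t)\le 1/2$ at some time. Protocols for Convergence, Gathering, and Near-Gathering in the sense of [2] are all shrinking. A protocol is *connectivity preserving* if the configuration is connected at all times in every execution.

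## 3 Impossibility under Unbounded Asynchrony

**Theorem 1.** *In $\mathbb R^2$ under ASYNC, with coincident starting positions allowed, no straight protocol is both shrinking and connectivity preserving.*

**Theorem 2.** *In $\mathbb H$ under ASYNC, no protocol is both shrinking and connectivity preserving, even if both properties are required only for pairwise distinct starting positions.*

The counterexample in Theorem 1 has diameter below 6 and a single point that holds several robots. The counterexample in Theorem 2 lies in a finite-dimensional subspace, whose dimension depends on the protocol.

**High-Level Description.** Let a robot $A$ at the origin see two neighbors $A'$ and $B$ at distance 1, enclosing the angle $\pi-\theta$. This is the view of a vertex of a regular polygon, so $A$ must choose a target $v\neq0$. To keep both neighbors, $v$ must be almost perpendicular to both edges. We delay this move. Suppose that $B$ now turns around $A$ by the angle $\theta$, away from $v$, and keeps a distance of at least $1-\eta$. Then
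$$|B-v|^2\ge(1-\eta)^2+|v|^2,$$
and for small $\eta$ the delayed move breaks the edge.

We have no lower bound on $|v|$. So we must be able to turn $B$ by a fixed angle at an *arbitrarily small* loss of distance.

### 3.1 Scripts

Fix a shrinking, connectivity preserving protocol. The lemmas of this section use only swarms with distinct starting positions.

**Lemma 3.**

*(a) If a robot sees exactly the other positions $q_1,\dots,q_k$, and these have pairwise distances greater than 1, then every legal target is within distance 1 of every $q_i$.*

*(b) In a regular polygon with side length in $(1/2,1]$, every legal move of a vertex has positive length. Here a pair of robots counts as a polygon.*

**Definition 4.** A *script* of degree $k$ and accuracy $\eta$ is a finite sequence of views with legal moves $b_t\to b_t'$. In each view the moving robot sees exactly $k$ other positions, one of which is distinguished and called $a_t$. We require:

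- **(S1)** $|b_1-a_1|=1$ and $|b_{t+1}-a_{t+1}|=|b'_t-a_t|$.
- **(S2)** Both $b_t$ and $b_t'$ are within distance $\eta$ of the centroid of the $k$ positions, and at a distance in $[1-\eta,1]$ from each of them.
- **(S3)** The unsigned angles $\varphi_t=\angle\, b_t a_t b_t'$ sum to at least 1.

Consecutive views of a script need to agree only in one edge length. This is what allows a single robot to replay all of them around a resting neighbor.

**Lemma 5.** *Let $\eta>0$. In $\mathbb R^2$, the protocol has a script of degree 2 and accuracy $\eta$. In $\mathbb H$, it has a script of degree 3 and accuracy $\eta$.*

For degree 2, we alternately activate the even and the odd vertices of a large regular polygon. The enclosed area can only decrease when edges turn. A small relative loss of area therefore forces a large total turn per edge. For degree 3, we use a large honeycomb on a torus.

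### 3.2 Decoys

To replay a script, the adversary must show $B$ the remaining positions of each view. It uses *decoys*. A decoy computes its move while $B$ is out of sight, and both ends of its path are out of $B$'s range. The path crosses the required position, and $B$ looks at exactly that moment.

In a script of degree 2, all required positions are close to $2B-A$. All decoys therefore start from one point. They look at different times while their only visible neighbor walks past, and so they obtain different directions. Their moves must not become arbitrarily short as the direction varies. Asynchrony itself guarantees this.

**Lemma 6.** *If the protocol is straight, there are an open interval $I\subseteq(0.9,1)$ and a number $\zeta\in(0,0.1]$ with the following property. A robot that sees exactly one other position, at a distance in $I$, has a legal move of length at least $\zeta$ in the direction of that position.*

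In a script of degree 3, the two required positions are at distance about $\sqrt3/2$ from the line $AB$. In $\mathbb H$, we can rotate them into a new dimension at every step. Decoys of different steps then cannot see each other, so each can have its own starting position and its own neighbor. This gives Theorem 2.

## 4 A Protocol for Bounded Swarms

**Theorem 7.** *For every $D\ge1$, there is an invariant, dimension-independent protocol with the following properties in every ASYNC execution from a connected configuration of diameter $\Delta\le D$.*

1. *Robots that are initially neighbors remain neighbors.*
2. *All robots converge to one point. For $\xi\in(0,1)$, the diameter is and remains at most $\xi$ after $O(D^2\Delta^4+D+\log(1/\xi))$ epochs.*
3. *If the initial configuration is connected at range $1-\tau$ for a constant $\tau>0$, then $O(D\Delta^2+D+\log(1/\xi))$ epochs suffice.*

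An invariant protocol for $\mathbb R^d$ keeps planar swarms planar, so it restricts to a straight protocol for the plane. Theorems 1 and 7 therefore give the following dichotomy.

**Corollary 8.** *Let $d\ge2$ and $1\le D\le\infty$. Consider all connected configurations in $\mathbb R^d$ of diameter at most $D$, with coincident positions allowed. An invariant protocol that preserves connectivity and solves Convergence under ASYNC from all of them exists if and only if $D<\infty$.*

### 4.1 The Protocol

Put $\varepsilon=1/(128D)$.

**Algorithm 1** (robot at $p$ with view $N$)

1. Let $m=\max_{q\in N}|q-p|$. If $m=0$, stay.
2. Let $z$ be the point of $\mathrm{conv}\{q-p: q\in N,\ |q-p|\ge m/2\}$ that is closest to the origin.
3. If $m>1/2$ and $|z|<2\varepsilon$, stay.
4. Otherwise, move to $p+\lambda z$, where $\lambda=\min\{1/8,\ \varepsilon/|z|\}$ (and $\lambda=1/8$ if $z=0$).

We call $m$ the *scale* of the Look. A robot that stays has target $p$. Every move has length at most $\varepsilon$ and ends in the convex hull of the view.

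The direction $z$ is a variant of the bisector rule of Gordon et al. [8]. Steering only by distant neighbors appears in [9, 11]. Unbounded asynchrony is handled by Line 3 together with the bound $\varepsilon$ on all steps. Line 3 freezes very large regular polygons, which is why Lemma 5 does not apply to this protocol.

### 4.2 Proof Summary and Intuition

The *remaining path* $S_i(t)$ of robot $i$ is the segment from its position to the target of its latest Look. For an idle robot, it is a single point. Let
$$M_{ij}(t)=\max\{|x-y|:x\in S_i(t),\ y\in S_j(t)\}.$$

**Connectivity.** By Line 3, a move approaches every distant neighbor at a rate of at least $2\varepsilon$. This outweighs the worst effect that a pending move of that neighbor can have.

**Lemma 9.** *If $M_{ij}(t)\le1$, then $M_{ij}(t')\le\max\{M_{ij}(t),\ 1/2+2\varepsilon\}$ for all $t'\ge t$.*

**Time Bound.** As in [3], the convex hull $K(t)$ of all remaining paths never grows. Following [5, 2], we measure progress by the radius $\rho(t)$ of its smallest enclosing ball. Note that $\rho(t)\le\Delta\le D$. For a ball with center $o$ and radius $\rho$, the *depth* of a point $x$ is $\mathrm{dep}(x)=\rho^2-|x-o|^2$. Define the increasing function
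$$g(m)=\tfrac15\min\{m^2/8,\ \varepsilon m\}.$$

**Lemma 10.** *If a ball of radius $\rho\le D$ contains the view of a Look of scale $m$, then the target has depth at least $g(m)$.*

A Look of tiny scale yields little depth. In that case, either the whole swarm is tiny, or a nearby robot has a long edge and is already deep.

**Lemma 11.** *Let $\rho=\rho(t_0)>0$. Put $m_0=\rho/4$ if $\rho\le1/2$, and $m_0=\varepsilon/(100\rho)$ otherwise. Two epochs after $t_0$, the squared radius is at most $\rho^2-g(m_0)$. If the initial configuration is connected at range $1-\tau$ and $\rho>1/2$, the same holds with $m_0=\min\{\tau,1/8\}$.*

## 5 Conclusion & Future Work

Exact measurements do not save invariant, connectivity preserving protocols from unbounded asynchrony when they must work from every connected configuration. Such a protocol has to shrink arbitrarily large polygons, and the moves it uses there can be replayed to disconnect a small swarm. Any known bound on the size of the swarm removes the conflict.

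The main remaining question is whether a protocol for a fixed dimension can exploit distinct starting positions. In a fixed dimension, only boundedly many mutually invisible decoys fit near a point, so our construction does not extend directly. It is also open whether a swarm can afford to lose a robot and search for it afterwards. Finally, the runtime in Theorem 7 is probably far from optimal, and Algorithm 1 does not avoid collisions.

## A Proofs of Section 3

### A.1 Proof of Lemma 3

(a) Take the $k+1$ positions as an initial configuration and let only the observing robot perform a cycle. It is the only possible neighbor of each $q_i$. So it must end within distance 1 of each $q_i$.

(b) If staying is legal for one vertex, then by congruence it is legal for all vertices. The adversary can then keep the configuration unchanged forever, and its diameter exceeds $1/2$. ∎

### A.2 Proof of Lemma 5

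Put $\delta_j=\sqrt{2j/(j-1)}$. Thus $\delta_2=2$, $\delta_3=\sqrt3$ and $\delta_4=\sqrt{8/3}$.

**Lemma 12.** *For $k\in\{2,3\}$ and $\eta>0$, there is a $\mu\in(0,\delta_k-\delta_{k+1})$ with the following property. Among points with pairwise distances at least $\delta_k-\mu$, at most $k$ lie within distance 1 of any point $b$. If $k$ of them do, then $b$ is within distance $\eta$ of their centroid and at distance at least $1-\eta$ from each.*

*Proof.* For vectors $w_1,\dots,w_j$ of length at most 1,
$$\sum_{i<i'}|w_i-w_{i'}|^2=j\sum_i|w_i|^2-\Big|\sum_i w_i\Big|^2\le j^2=\binom j2\delta_j^2 .$$
Apply this to the positions relative to $b$. With $j=k+1$, it gives the first claim. With $j=k$, the left side is at least $k^2-O(\mu)$. Hence $|w_i|^2\ge1-O(\mu)$ and $|\sum w_i|^2=O(\mu)$. ∎

We may assume that $\eta$ is small. Take $\mu$ from Lemma 12.

**Common setup.** In both constructions the robots form two classes, *even* and *odd*. Every robot has *designated edges* to $k$ robots of the other class, initially of length 1. In each round one class performs a full cycle simultaneously while the other rests. The classes alternate.

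Call a configuration *spread* if any two robots of the same class have distance at least $\delta_k-\mu$, which exceeds 1. Suppose that a round starts in a spread configuration whose designated edges have length at most 1. By Lemma 12, every robot sees exactly its $k$ designated neighbors. By Lemma 3(a), the designated edges have length at most 1 after the round. By Lemma 12 again, every move of the round satisfies (S2).

The protocol is shrinking, so the configuration cannot remain spread forever. We stop after the first round that ends in a configuration that is not spread.

Now follow one designated edge. In every round, let $b_t$ be its active endpoint and $a_t$ its resting endpoint. The resulting sequence satisfies (S1) and (S2). It remains to find a swarm and an edge for which (S3) holds.

**Degree 2.** Identify $\mathbb R^2$ with $\mathbb C$. For a large integer $m$, let
$$\omega=e^{2\pi i/m},\qquad \kappa=|\omega-1|,\qquad R=\frac1{2\sin(\pi/2m)}.$$
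The even robots are at $\omega^jx$ and the odd robots at $\omega^jy$, for $0\le j<m$. Initially $x=R$ and $y=Re^{\pi i/m}$, which is a regular $2m$-gon with side 1. The designated edges are $\{x,y\}$, $\{y,\omega x\}$ and their rotations. The adversary gives the robots of the active class rotated copies of one legal move, so the configuration keeps this form.

The configuration is spread exactly if $\kappa|x|\ge2-\mu$ and $\kappa|y|\ge2-\mu$. Since $\kappa R=2\cos(\pi/2m)$, it is spread initially for large $m$.

Write $u\times w=\mathrm{Im}(\bar uw)$ and consider
$$F=y\times(\omega x-x)=x\times(y-\omega^{-1}y).$$
This is $2/m$ times the signed area of the polygon. Initially $F=\kappa R^2$. When we stop, one of $\kappa|x|$ and $\kappa|y|$ is below $2-\mu$. The other is below $2-\mu+\kappa$, because $|x-y|\le1$. Since $F\le\kappa|x||y|$, the value of $F$ has dropped by at least
$$\frac{4\cos^2(\pi/2m)-(2-\mu+\kappa)^2}{\kappa}.$$
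This tends to infinity with $m$. Choose $m$ such that it is at least 2.

A move $y\to y'$ changes $F$ by
$$(y'-y)\times(\omega x-y)+(y'-y)\times(y-x).$$
A move of $x$ gives the analogous expression, with the neighbors $y$ and $\omega^{-1}y$. Each term belongs to one edge, with resting endpoint $a$ and moving endpoint $b\to b'$. Its absolute value is $|b-a|\,|b'-a|\sin\varphi\le\varphi$, where $\varphi=\angle\, bab'$. Hence the edges $\{x,y\}$ and $\{y,\omega x\}$ together turn by a total angle of at least 2. One of them satisfies (S3).

**Degree 3.** Write $\mathbb H=\mathbb C^3\oplus\mathbb H'$ and let $\omega=e^{2\pi i/(3m)}$ for a large $m$. For $j=1,2,3$, let $g_j$ be the isometry that multiplies the $j$-th complex coordinate by $\omega^2$, multiplies the other two by $\omega^{-1}$, and fixes $\mathbb H'$.

Let $G$ be the group generated by the maps $g_ig_j^{-1}$. Each element of $G$ multiplies the three coordinates by $m$-th roots of unity with product 1. So $G$ is finite and $g_1\notin G$. Moreover, every element other than the identity changes at least two coordinates.

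The even robots are at $gx$ and the odd robots at $gg_1y$, for $g\in G$. The designated edges are $\{gx,\ gg_jy\}$ for $g\in G$ and $j=1,2,3$. They form a connected graph of degree 3. Initially $x=y=(R,R,R)$, where
$$R^2\big(|\omega^2-1|^2+2|\omega-1|^2\big)=1.$$
Then all positions are distinct and all designated edges have length 1. As before, the adversary chooses the moves so that the configuration stays $G$-invariant.

Two even robots have distance at least $\sqrt2\,|\omega^3-1|\min_{j\le 3}|x_j|$. The same holds for odd robots, with $y$ in place of $x$. As $m\to\infty$, we have $R\to\infty$ and $\sqrt2\,|\omega^3-1|R\to\sqrt3$. For large $m$, the initial configuration is therefore spread. When we stop, some $|x_j|$ or $|y_j|$ is below $(1-\mu/2)R$. So the moves of $x$ and $y$ have total length at least $\mu R/2$.

By (S2), the three edges of a moving robot enclose angles close to $120^\circ$. In particular, the lines of two of them meet at an angle of at least $50^\circ$. A move of length $\ell$ makes an angle of at least $25^\circ$ with one of these lines. Since edges have length at most 1, the move turns that edge by at least $\ell\sin25^\circ\ge\ell/3$.

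Thus the three edges $\{x,g_jy\}$ together turn by at least $\mu R/6$. For large $m$ this is at least 3, and one of them satisfies (S3). ∎

### A.3 Proof of Lemma 6

For every $r\in(0.9,1)$, fix a legal move for a robot that sees one other position, at distance $r$. The move lies on the line through the two positions. Let $f(r)$ be its signed length, counted positive towards the other position. By Lemma 3(b), $f(r)\ne0$.

Suppose that the lemma fails. Then, for every $\xi>0$, every open subinterval of $(0.9,1)$ contains an $r$ with $f(r)<\xi$.

We construct an execution of two robots that move alternately. The $j$-th move is computed at a distance $r_j$ with $f(r_j)<2^{-j}/100$. Start at a suitable distance $r_1\in(0.95,1)$.

The $j$-th move decreases the distance by less than $2^{-j}/100$, or increases it. So the distance always exceeds $0.94$. It never exceeds 1, because the protocol preserves connectivity. Since $f(r_j)\neq0$, the distance sweeps a nondegenerate interval during the $j$-th move. Let the resting robot look at a moment when this distance is a suitable value $r_{j+1}$. It starts its move after the $j$-th move has ended.

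Both robots complete infinitely many cycles, and the diameter never reaches $1/2$. This is a contradiction. ∎

### A.4 Proof of Theorem 1

Suppose that a straight protocol is shrinking and connectivity preserving. Take $I$ and $\zeta$ from Lemma 6.

**Step 1: The source of the decoys.** Consider a square whose side length lies in $I$. A vertex $W$ sees exactly its two adjacent vertices. Fix a legal move of $W$. By Lemma 3(b) it has positive length, so it is not parallel to both sides. Call the adjacent vertices $Z$ and $W'$, where the move is not parallel to $ZW$. We discard the fourth vertex.

Choose an initial piece $P$ of this move, of positive length at most $0.01$, on which the distance to $Z$ stays in $I$. The directions from $Z$ to the points of $P$ form an arc of positive length.

Place $Z,W,W'$ in the plane such that

- $Z=(2,-\zeta/2)$,
- the middle direction of the arc is $(0,1)$, and
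- $W'$ lies to the right of the line $x=2$.

Then $P$ lies within distance $0.01$ of a point $(2,h)$ with $0.85<h<1$. Moreover, $W'\in[2.88,3.01]\times[0.83,1.02]$.

Choose $\sigma\in(0,0.01]$ such that the following holds for all points $C$ within distance $\sigma$ of $(2,0)$ and all points $X$ within distance $\sigma$ of $(1,0)$:

- **(F1)** $0<|C-Z|<\zeta$, and the direction of $C-Z$ lies in the interior of the arc.
- **(F2)** The point $Z$ has distance greater than 1 from $X$. So does every point of the ray from $Z$ through $C$ whose distance from $Z$ lies in $[\zeta,2]$.

For $C=(2,0)$ and $X=(1,0)$, condition (F1) holds and all distances in (F2) are at least $\sqrt{1+\zeta^2/4}$. Hence $\sigma$ exists by compactness.

**Step 2: The delayed move.** Choose an integer $n_0$ with $\theta:=2\pi/n_0\le\sigma/6$. Put
$$A=(0,0),\qquad B_1=(1,0),\qquad A'=(-\cos\theta,\ \sin\theta).$$
This is the view of a vertex $A$ of the regular $n_0$-gon with side 1. Fix a legal target $v$ of $A$. By Lemma 3, $v\ne0$ and $v$ is within distance 1 of both $B_1$ and $A'$. Hence $\langle v,B_1\rangle>0$ and $\langle v,A'\rangle>0$. The polar angle of $v$ therefore lies in $(\pi/2-\theta,\ \pi/2)$.

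Choose $\eta\in(0,\sigma/6]$ with $(1-\eta)^2+|v|^2>1$.

**Step 3: The replay.** By Lemma 5, there is a script of degree 2 and accuracy $\eta$. Let $c_t$ be the position other than $a_t$ that the moving robot sees in step $t$.

Suppose that $B_t$ is defined and $|B_t|=|b_t-a_t|$. Two isometries of the plane map $(a_t,b_t)$ to $(A,B_t)$, and they differ by a reflection. Choose one under which the move turns the edge clockwise by $\varphi_t$. Let $C_t$ and $B_{t+1}$ be the images of $c_t$ and $b_t'$. By (S1), the construction can continue. The move $B_t\to B_{t+1}$ is legal for the view $\{A,B_t,C_t\}$.

By (S3), there is a first index $T$ with $\varphi_1+\dots+\varphi_T\ge\theta$. For $t\le T$, the point $B_t$ has polar angle in $(-\theta,0]$ and norm in $[1-\eta,1]$. Hence $|B_t-B_1|\le\theta+\eta$. By (S2), $|C_t-2B_t|\le2\eta$ and $|B_{T+1}-B_T|\le2\eta$. Therefore $B_1,\dots,B_{T+1}$ are within distance $\sigma$ of $(1,0)$, and $C_1,\dots,C_T$ are within distance $\sigma$ of $(2,0)$.

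The polar angle of $B_{T+1}$ lies in $[-\pi/2,-\theta]$. So $\langle B_{T+1},v\rangle\le0$, and
$$|B_{T+1}-v|^2\ge(1-\eta)^2+|v|^2>1. \tag{1}$$

**Step 4: The swarm.** Place one robot at each of $A$, $A'$, $W$ and $W'$, and name it after its position. Place a robot $B$ at $B_1$ and $T$ decoys at $Z$. Finally, place robots at intervals of $1/2$ along the polygonal line through
$$(-1.5,0),\quad(-1.5,3),\quad(3.5,3),\quad(3.5,1).$$
They connect $A'$ to $W'$, so the configuration is connected. They have distance greater than 1 from $A$, from $Z$, from $P$ and from all $B_t$. The piece $P$ and the points $A'$ and $W'$ also have distance greater than 1 from all $B_t$.

**Step 5: The execution.** Only the robots mentioned below are activated.

1. Robot $A$ looks and sees exactly $A'$ and $B_1$. It obtains the target $v$ and waits.
2. Robot $W$ looks and sees exactly the positions $Z$ and $W'$. It starts the move from Step 1, so slowly that it remains on $P$ until the end of this list.
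3. For each $t\le T$, decoy $t$ looks at the moment when $W$ lies on the ray from $Z$ through $C_t$. This moment exists by (F1). The only other position it sees is that of $W$, at a distance in $I$. By Lemmas 6 and 3(a), it can be given a move along the ray with length in $[\zeta,2]$. All decoys wait at $Z$ until all have looked.
4. For $t=1,\dots,T$ in turn, decoy $t$ performs its move. By (F1) it passes through $C_t$, and $B$ looks at that moment. Every other decoy is at $Z$ or at its target, so by (F2) it is invisible to $B$. The view of $B$ is exactly $\{A,B_t,C_t\}$, and $B$ moves to $B_{t+1}$. Both moves end before the next decoy starts.
5. Robot $A$ moves to $v$.

By (1) and (F2), robot $B$ now has no neighbor. This finite schedule extends to an ASYNC execution, which contradicts connectivity preservation. ∎

### A.5 Proof of Theorem 2

Suppose that a protocol for $\mathbb H$ is shrinking and connectivity preserving from distinct starting positions. A *fresh* vector is a unit vector orthogonal to all vectors used so far. All constants hidden in $O(\cdot)$ are absolute.

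**Step 1: Constants.** Fix a legal move of a robot whose only neighbor is at distance 1. Its length $\zeta_0$ is positive by Lemma 3(b). Put $\zeta=\min\{\zeta_0,0.1\}$, and let $\psi>0$ be sufficiently small in terms of $\zeta$.

Choose an integer $n_0$ with $\theta:=2\pi/n_0\le\psi^2$. Let $A=0$, and let $B_1=u$ and $A'$ be unit vectors that enclose the angle $\pi-\theta$. As in A.4, robot $A$ has a legal target $v\ne0$ with $\langle v,u\rangle>0$ and $\langle v,A'\rangle>0$. Put $\hat v=v/|v|$. Since $|u+A'|\le\theta$, we have
$$0<\langle u,\hat v\rangle\le\theta.$$

Choose $\eta\in(0,\psi]$ with $(1-\eta)^2+|v|^2>1$. By Lemma 5, there is a script of degree 3 and accuracy $\eta$. Call its undistinguished positions $c_t^+$ and $c_t^-$.

By (S2), the three edge vectors at $b_t$ have lengths $1-O(\eta)$ and sum $O(\eta)$. Their pairwise inner products are thus $-\frac12+O(\eta)$. Let $\beta_t$ be the unit vector in the direction of $b_t-a_t$. Then, for some unit vector $\beta_t'\perp\beta_t$,
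$$c_t^\pm-a_t=\tfrac32\beta_t\pm\tfrac{\sqrt3}2\beta'_t+O(\eta). \tag{2}$$
Also, $\varphi_t=O(\eta)$.

**Step 2: The replay.** Suppose that $B_t$ is defined and $|B_t|=|b_t-a_t|$. Put $u_t=B_t/|B_t|$ and $\gamma_t=\langle u_t,\hat v\rangle$, and suppose that $0<\gamma_t\le\theta$. Take three fresh vectors $e_t,e_t',e_t''$ and let
$$\nu_t=\sqrt{1-\psi^2}\;e_t-\psi\,\frac{\hat v-\gamma_tu_t}{\sqrt{1-\gamma_t^2}}.$$
This is a unit vector orthogonal to $u_t$, and $\nu_t=e_t+O(\psi)$.

Relative to $a_t$, the points $b_t,b_t',c_t^+,c_t^-$ lie in a four-dimensional space. Choose an orthonormal basis of this space whose first vector is $\beta_t$ and in which $b_t'-a_t$ has direction $(\cos\varphi_t,\sin\varphi_t,0,0)$. Map $a_t$ to $A$ and the basis to $(u_t,\nu_t,e_t',e_t'')$. Then $b_t$ is mapped to $B_t$. Let $B_{t+1}$ and $C_t^\pm$ be the images of $b_t'$ and $c_t^\pm$.

The move $B_t\to B_{t+1}$ is legal for the view $\{A,B_t,C_t^+,C_t^-\}$. Moreover,
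$$\gamma_{t+1}=\gamma_t\cos\varphi_t-\psi\sqrt{1-\gamma_t^2}\,\sin\varphi_t\le\gamma_t-\psi\varphi_t/2 .$$
By (S3) and $\gamma_1\le\psi^2<\psi/2$, there is a first index $T$ with $\gamma_{T+1}\le0$. For this $T$, inequality (1) holds again. Furthermore, $\sum_{t<T}\varphi_t\le2\theta/\psi\le2\psi$.

Together with (2), this gives
$$B_t=u+O(\psi)\quad(t\le T+1),\qquad C_t^\pm=\tfrac32u\pm\tfrac{\sqrt3}2f_t+O(\psi)\quad(t\le T),$$
where $f_t$ is a unit vector in the span of $e_t,e_t',e_t''$. The vectors $u,f_1,\dots,f_T$ are orthonormal. Consequently, the $2T$ points $C_t^\pm$ have

- pairwise distances at least $\sqrt{3/2}-O(\psi)>1$,
- distance greater than 1 from $A$ and $A'$, and
- distance at least $1-O(\psi)$ from every $B_s$.

**Step 3: The swarm.** Place robots $A$, $A'$ and $B$ at $A$, $A'$ and $B_1$. For each of the $2T$ points $C=C_t^\pm$, take a plane $E_C$ spanned by two fresh vectors, and a unit vector $e_C\in E_C$. Place a decoy at $C-\frac\zeta2e_C$. Place a *partner* in $C+E_C$ at distance 1 from the decoy, in such a way that the decoy has a legal move of length $\zeta_0$ in direction $e_C$. This is possible because the view and the move from Step 1 span at most a plane. The decoy's move passes through $C$.

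The decoy's start, its target and its partner all have the form $C+y$ with $y\in E_C$ and $|y|\ge\zeta/2$. Their squared distance from every $B_s$ is at least
$$(1-O(\psi))^2+\zeta^2/4,$$
which exceeds 1 by the choice of $\psi$. These three points also have distance greater than 1 from $A$, from $A'$, and from the corresponding points of every other $C$.

To connect the swarm, take one more fresh vector $e^*$. For $p=A'$ and for every partner position $p$, add robots at $p+e^*$ and $p+2e^*$. Join the robots of the second kind by finitely many further robots, at distinct positions in the hyperplane $\langle\cdot,e^*\rangle=2$. A point orthogonal to $e^*$ sees an added robot only if it is one of the points $p$. The resulting configuration is connected, and its positions are distinct.

**Step 4: The execution.** First, $A$ and all decoys look. Robot $A$ sees exactly $A'$ and $B_1$, and each decoy sees only its partner. They obtain the moves fixed above and wait.

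For $t=1,\dots,T$ in turn, the two decoys of step $t$ perform their moves and pass through $C_t^+$ and $C_t^-$ at the same moment. At that moment $B$ looks. Its view is exactly $\{A,B_t,C_t^+,C_t^-\}$, and it moves to $B_{t+1}$. All three moves end before the next step.

Finally, $A$ moves to $v$. By (1), robot $B$ now has no neighbor, a contradiction. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 9

Remaining paths only get shorter between Looks. It therefore suffices to consider one Look, and simultaneous Looks can be treated one after the other.

Let robot $i$ look from $p$ while robot $j$ is at $q$. Let $M\le1$ be the value of $M_{ij}$ just before this Look. Then $q$ is visible from $p$. Consider a point $p+v$ on the new path of $i$ and a point $q+w$ on the remaining path of $j$. We have $|v|,|w|\le\varepsilon$ and $|q+w-p|\le M$. We may assume that $v\neq0$.

If $|q-p|\le1/2$, the two points have distance at most $1/2+2\varepsilon$.

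Otherwise $m>1/2$, and $q-p$ belongs to the set in Line 2. The robot did not stay in Line 3, so $|z|\ge2\varepsilon$. Since $z$ is the point of a convex set closest to the origin, $\langle q-p,z\rangle\ge|z|^2$. As $v$ is a positive multiple of $z$, we obtain $\langle q-p,v\rangle\ge2\varepsilon|v|$. Hence
$$
\begin{aligned}
|q+w-p-v|^2&=|q+w-p|^2-2\langle q-p,v\rangle-2\langle w,v\rangle+|v|^2\\
&\le M^2-4\varepsilon|v|+2\varepsilon|v|+\varepsilon|v|\;\le\; M^2 .
\end{aligned}
$$
Since $1/2+2\varepsilon\le1$, the claim follows by induction over the Looks. ∎

### B.2 Proof of Lemma 10

The case $m=0$ is trivial. Otherwise, write $z=\sum_j\mu_j(q_j-p)$ as a convex combination with $|q_j-p|\ge m/2$, and put $s=\sum_j\mu_j|q_j-p|^2$. Then $s\ge m^2/4$ and $s\ge|z|^2$. For every vector $y$,
$$\mathrm{dep}(p+y)=\mathrm{dep}(p)-2\langle y,p-o\rangle-|y|^2 .$$
Averaging the inequalities $\mathrm{dep}(q_j)\ge0$ gives
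$$\mathrm{dep}(p)-2\langle z,p-o\rangle\ge s. \tag{3}$$

If the robot stays in Line 3, then (3) yields
$$\mathrm{dep}(p)\ge\tfrac1{16}-4\varepsilon\rho\ge\tfrac1{32}\ge g(m).$$

If it executes Line 4, then (3) and $\mathrm{dep}(p)\ge0$ yield
$$\mathrm{dep}(p+\lambda z)\ge\lambda s-\lambda^2|z|^2\ge\lambda(1-\lambda)s\ge\tfrac15\lambda m^2 .$$
Finally, $|z|\le m$ implies $\lambda\ge\min\{1/8,\ \varepsilon/m\}$. ∎

### B.3 Proof of Lemma 11

We measure depth in the smallest ball enclosing $K(t_0)$. This ball contains all later positions and targets. In all cases $m_0\le\rho/4$. If $\rho>1/2$, then also $m_0\le1/8$.

Let $t_1$ and $t_2$ be the ends of the two epochs. From $t_1$ on, the remaining path of each robot lies on a segment between two of its targets, possibly equal, that were computed at or after $t_0$. Likewise, at time $t_2$ it lies on a segment between two targets computed in $[t_1,t_2]$. Depth is concave. So the lemma follows if all targets computed in $[t_1,t_2]$ have depth at least $g(m_0)$.

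For Looks of scale at least $m_0$, this is Lemma 10. Consider a Look from a position $p$, at a time $t\in[t_1,t_2]$, with scale $m<m_0$.

*Case 1: The robot sees the whole swarm.* Every move that is pending at time $t$ was computed at or after $t_0$. Its length is therefore at most $\frac18\cdot2\rho$. So $K(t)$ lies within distance $m_0+\rho/4\le\rho/2$ of $p$. Hence $\rho(t_2)^2\le\rho^2/4\le\rho^2-g(m_0)$, and the lemma holds directly.

*Case 2: Some robot is invisible.* Then $\rho>1/2$. The initial visibility graph is connected. So it has an edge $\{i,j\}$ such that, at time $t$, robot $i$ is visible from $p$ and robot $j$ is not. Robot $i$ is within distance $m<m_0$ of $p$. The distance between $i$ and $j$ at time $t$ therefore exceeds $1-m_0\ge7/8$.

Since $1/2+2\varepsilon<7/8$, Lemma 9 shows that $7/8<M_{ij}(t')\le1$ for all $t'\le t$. At all these times, the distance between $i$ and $j$ lies in $(7/8-2\varepsilon,\ 1]$. Thus every Look of $i$ so far had scale greater than $1/2$. By Lemma 10 and concavity, the position of $i$ at time $t$ has depth at least $g(1/2)=\varepsilon/10$.

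The target under consideration is within distance $2m_0$ of this position. Depth is $2\rho$-Lipschitz on the ball. For $m_0=\varepsilon/(100\rho)$, the target therefore has depth at least
$$\frac{\varepsilon}{10}-4\rho m_0=\frac{\varepsilon}{10}-\frac{\varepsilon}{25}\ge\frac{\varepsilon}{40}\ge g(m_0).$$

Finally, suppose that the initial configuration is connected at range $1-\tau$ and that $m_0=\min\{\tau,1/8\}$. We can then choose the edge $\{i,j\}$ with initial length at most $1-\tau$. By Lemma 9, its length never exceeds $\max\{1-\tau,\ 1/2+2\varepsilon\}\le1-m_0$. So Case 2 does not occur. ∎

### B.4 Proof of Theorem 7

Algorithm 1 refers neither to a coordinate system nor to the dimension. Property 1 is Lemma 9, applied at time 0. For the other two properties, we apply Lemma 11 repeatedly.

While $\rho>1/2$, we have $m_0=\varepsilon/(100\rho)\le8\varepsilon$, and hence
$$g(m_0)=m_0^2/40=\Omega\big(1/(D^2\Delta^2)\big).$$
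Since $\rho(0)^2\le\Delta^2$, this phase lasts $O(D^2\Delta^4)$ epochs. If the swarm is connected at range $1-\tau$ for a constant $\tau$, then $g(m_0)=\Omega(1/D)$, and the phase lasts $O(D\Delta^2)$ epochs.

Once $\rho\le1/2$, the radius decreases every two epochs by at least
$$\frac{g(\rho/4)}{2\rho}=\Omega(\min\{\rho,\varepsilon\}).$$
It therefore drops below $\varepsilon$ within $O(D)$ epochs, and below $\xi/2$ within $O(1+\log(1/\xi))$ further epochs.

The compact sets $K(t)$ are nested and contain all robots, and their radii tend to 0. Hence the diameter remains at most $\xi$, and all robots converge to the common point of these sets. ∎
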